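\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{xspace}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\BP}{\mathit{BP}}
\newcommand{\spn}{\mathit{span}}
\newcommand{\util}{\mathit{util}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RSiC}{\textit{RSiC}\xspace}
\newcommand{\NF}{\textit{NextFit}\xspace}
\newcommand{\FF}{\textit{FirstFit}\xspace}
\newcommand{\Restart}{\textit{Restart}\xspace}
\newcommand{\Reuse}{\textit{Reuse}\xspace}
\newcommand{\Classes}{\textit{Classes}\xspace}
\newcommand{\Mix}{\textit{Mix}\xspace}

\title{Renting Servers in the Cloud: A Randomized Algorithm\\ that Beats NextFit on Equal Duration Jobs}
\author{Claude}
\date{Autonomous unpublished manuscript}

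\begin{document}
\maketitle

\begin{abstract}
In the problem of renting servers in the cloud, jobs with sizes in $(0,1]$ arrive over time. Each must be placed at once on a server of unit capacity, where it stays until it finishes. The cost is the total time for which servers are in use. When all jobs have the same known duration, the best competitive ratio known so far is $2$, proved for \NF by Masoori, Narayanan and Pankratov. We give a randomized online algorithm for this case whose strict competitive ratio against an oblivious adversary is at most $2-\frac1{131}$. Sizes and arrival times are arbitrary. The offline optimum, like the algorithm, may not move a job once it is placed. We also show that two natural approaches cannot go below $2$. First, against an optimum that may repack at every moment, even an offline algorithm has ratio at least $2$. This rules out analyses that bound the optimum only by span, by utilization, or by bin packing at each moment. Second, every deterministic online algorithm that uses only the order of events, and not their times, has competitive ratio at least $2$. Whether an unrestricted deterministic online algorithm can beat $2$ remains open.
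\end{abstract}

\section{Introduction}

Suppose that a service runs its clients' jobs on rented machines and pays for each machine by the time it is in use. A job must start as soon as it is submitted and cannot be moved afterwards. The scheduler then has two aims that can conflict. It wants to fill machines well, so that it needs few of them. It also wants the jobs on a machine to finish together, so that the machine can be returned. The conflict is present even if all jobs take equally long, because adding a job to an old machine prolongs its rental.

This is the problem of \emph{renting servers in the cloud} (\RSiC), also called MinUsageTime dynamic bin packing~\cite{LTC,KL}. We study it for jobs of equal duration, which we normalize to $1$. The input is a sequence $\sigma$ of jobs $(x_i,s_i)$ with sizes $x_i\in(0,1]$ and arrival times $s_1\le\dots\le s_n$. Job $i$ occupies its server during $[s_i,s_i+1)$, and the jobs occupying a server at any moment may have total size at most $1$. Let $\OPT(\sigma)$ be the least total rental time of any assignment of jobs to servers. A randomized online algorithm is \emph{strictly $\rho$-competitive} if its expected cost is at most $\rho\cdot\OPT(\sigma)$ on every fixed input $\sigma$.

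Masoori, Narayanan and Pankratov~\cite{MNP} found that equal durations reverse the usual ranking of packing rules. \NF, which never returns to an earlier server, has competitive ratio exactly $2$, while \FF has ratio above $2.518$. To our knowledge, no better ratio than $2$ has been obtained for this case, whether by a randomized algorithm or by a polynomial-time offline one. In classical bin packing \NF is easy to beat. The question we address is whether it can still be beaten once time is charged for.

The difficulty is the additive term discussed in~\cite{MNP}. Write $\spn(\sigma)$ for the amount of time during which some job is running. Good packing rules give bounds of the form $\rho\cdot\OPT+c\cdot\spn$ with $\rho<2$ and $c\ge1$~\cite{BFMMN}. These beat $2$ when the optimum keeps many servers busy, but not when it keeps only a few. \NF avoids the additive term by a rounding argument at each moment of time, and that argument has nothing to spare. To get below $2$ on all inputs, we prove a bound in which the coefficient of the span is \emph{negative}.

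The saving comes from using a server a second time. We cut time into unit slots at a random offset and pack one slot by \NF. In the next slot we offer jobs to the \emph{first} server of the previous slot. The attempt may fail, because old jobs may still be there. In that case, however, all later jobs of the previous slot are still running as well. If \NF was as bad as possible on that slot, it follows that the optimum has just brought in another server. The optimum cannot withdraw its jobs from that server, and we show that its extra cost pays for our failed attempt.

Our results, all for jobs of equal duration, are the following.
\begin{enumerate}
\item There is a randomized online algorithm that is strictly $(2-\frac1{131})$-competitive against an oblivious adversary, for arbitrary sizes and arrival times (Theorem~\ref{thm:main}). It also yields a deterministic polynomial-time \emph{offline} algorithm with the same ratio (Corollary~\ref{cor:offline}).
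\item The optimum can cost arbitrarily close to twice as much as an optimum that repacks at every moment (Theorem~\ref{thm:gap}). Against that stronger benchmark \NF is therefore optimal, and a proof of the first result has to use the fact that $\OPT$ does not move jobs.
\item \NF is optimal among deterministic online algorithms whose decisions depend on the sequence of arrivals and departures but not on their times (Theorem~\ref{thm:clock}).
\end{enumerate}
We do not expect the constant $\frac1{131}$ to be the best possible.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} fixes notation. The two lower bounds are in Section~\ref{sec:barriers}. Section~\ref{sec:alg}, which does not depend on them, presents and analyzes the algorithm. Section~\ref{sec:conclusion} lists open questions.

\section{Related Work}\label{sec:related}

If all jobs arrive together, our problem is online bin packing. There the \textit{Harmonic} algorithms of Lee and Lee~\cite{LL} approach asymptotic ratio $1.691\ldots$ with a bounded number of open bins, and the best strict ratio of a deterministic algorithm is $5/3$~\cite{BBDSS}.

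For \RSiC with general durations, bounds are stated in terms of the ratio $\mu$ of the longest duration to the shortest. Li, Tang and Cai~\cite{LTC} introduced the problem and studied \textit{AnyFit} algorithms. Kamali and L\'opez-Ortiz~\cite{KL} proved an upper bound of $2\mu+1$ for \NF. For \FF, Tang et al.~\cite{TLRC} proved $\mu+4$ and Ren~\cite{Ren} proved $\mu+3$. When durations are revealed on arrival, Azar and Vainstein~\cite{AV} showed that the optimal deterministic ratio is $\Theta(\sqrt{\log\mu})$. Offline, Ren and Tang~\cite{RT} gave a $4$-approximation. Li et al.~\cite{LMNP} treat jobs with several resource demands and give further references. The standard lower bounds on the optimum in this literature remain valid when the optimum may repack.

Three papers are closest to ours. The first is~\cite{MNP}, which proves that for $\mu=1$ the number of servers used by \NF at any moment is at most twice the rounded-up load. We use its pairing and rounding argument throughout. The second is by Buchbinder et al.~\cite{BFMMN}, who turn bounded-space bin packing algorithms into algorithms for \RSiC. For \textit{Harmonic} with parameter $k$ and asymptotic ratio $\Pi_k$, they obtain cost at most $\Pi_k\,\mu\,\OPT+k\cdot\spn$. Section~\ref{sec:classes} is a variant of this with a smaller additive term. The third is by Lu, Ren and Liu~\cite{LRL}, who study bin packing with a waiting cost for each bin. They restart \NF at random cuts, exploit the bound of $2k-1$ bins on each piece that fits in $k$ bins, and also use randomly shifted time grids. In their model the space in a bin is never used twice. The new part of our algorithm is the reuse of a server, together with the way its failures are charged.

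\section{Preliminaries}\label{sec:prelim}

For a job $y$, let $s(y)$ be its arrival time. For a set $A$ of jobs, let $x(A)$ be its total size. A job is \emph{active} during $[s(y),s(y)+1)$. A server is active when one of its jobs is, and its cost is the measure of the set of times at which it is active. Assigning a job to a server that has become inactive thus costs the same as renting a new one. The words ``precedes'' and ``consecutive'' refer to the order of the input sequence.

We write $J(u,v)$ for the set of jobs with arrival time in $(u,v]$, and put
\[ W_t=J(t-1,t). \]
This is exactly the set of jobs active at time $t$. Time ranges over all of $\mathbb R$, as do integrals without limits, and we omit $\sigma$ from the notation. The \emph{span} and the \emph{utilization} are
\[ \spn=\bigl|\{t:W_t\neq\emptyset\}\bigr|,\qquad \util=\sum_{i=1}^n x_i=\int x(W_t)\,dt. \]

Fix an optimal assignment. Let $S(A)$ be the set of its servers that hold a job of $A$, and let $\OPT(t)=|S(W_t)|$. Then $\OPT=\int\OPT(t)\,dt$. If the jobs of $A$ are all active at some common time, then $x(A)\le|S(A)|$. In particular $\util\le\OPT$.

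By \emph{static} \NF we mean the bin packing rule, which ignores departures. It adds jobs to its current server as long as the total size ever assigned to that server stays at most $1$. The first job that does not fit \emph{opens} the next server. The very first job opens the first server.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(i)] Let $A$ be a set of consecutive jobs in a sequence packed by static \NF, and let $r\ge1$ be an integer. If the jobs of $A$ open at least $2r$ servers, then $x(A)>r$.
\item[(ii)] Suppose that $h$ servers are filled one after another, that is, all jobs of each server precede all jobs of the next. If these jobs arrive in $[u,v]$, then the servers cost at most $h+v-u$ in total.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Group the first $2r$ of these servers into consecutive pairs. In each pair, the contents of the first server and the first job of the second server lie in $A$, and together have size more than $1$.

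(ii) A server costs at most $1$ plus the length of the interval from its first arrival to its last. These intervals lie in $[u,v]$ and have disjoint interiors.
\end{proof}

\section{Two Barriers at Competitive Ratio $2$}\label{sec:barriers}

\subsection{Lower Bound Against an Optimum that Repacks}

Let $\BP(t)$ be the least number of unit bins that can hold $W_t$, and let $\BP=\int\BP(t)\,dt$. This is the optimal cost when jobs may be moved freely, and it is at least $\spn$ and at least $\util$. The analysis in~\cite{MNP} shows that \NF has at most $2\lceil x(W_t)\rceil$ active servers at time $t$, so its cost is at most $2\BP$. No algorithm can improve this factor.

\begin{theorem}\label{thm:gap}
For every $\varepsilon>0$ there are inputs with jobs of duration $1$, and with $\BP$ arbitrarily large, such that $\OPT\ge(2-\varepsilon)\BP$.
\end{theorem}
\begin{proof}
Take an integer $g\ge2$ and $\eta\in(0,1)$, and let $d=1/(g+\eta)$. For $i=1,\dots,n$, job $i$ has size $1/g$ and arrives at time $id$. At most $g+1$ jobs are active at once. Any $g+1$ consecutive jobs are active together for a time of exactly $1-gd=\eta d$. Hence
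\[ \BP\le\spn+n\eta d\le(1+\eta)nd+1. \]

For $g\le i\le n$, the jobs $i-g+1,\dots,i$ are active throughout $[id,(i+1)d)$. Call $i$ \emph{pure} if the optimum puts them all on one server. Two pure indices at distance less than $g$ would put $g+1$ consecutive jobs on one server, which is infeasible. So at most $n/g$ indices are pure, and
\[ \OPT\ge d\,\bigl(2(n-g+1)-n/g\bigr). \]
As $n\to\infty$, the ratio of these two bounds tends to $(2-1/g)/(1+\eta)$. Take $g$ large and $\eta$ small.
\end{proof}

\subsection{Lower Bound for Deterministic Clock-Free Algorithms}

Call an online algorithm \emph{clock-free} if its decisions depend only on the sequence of events so far. An event is the arrival of a job, with its size, or the departure of a job. Simultaneous departures are listed in order of arrival. \NF, \FF, \textit{BestFit}, \textit{MoveToFront} and \textit{Harmonic} are all clock-free.

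\begin{theorem}\label{thm:clock}
On jobs of duration $1$, every deterministic clock-free algorithm has asymptotic competitive ratio at least $2$.
\end{theorem}
\begin{proof}
Fix $N\ge2$ and $\eta\in(0,1/3)$. Let $\varepsilon_i=10^{-i-1}$ and $t_i=i(1-\eta)$. Phase $i$ consists of a job $u_i$ of size $\varepsilon_i$ followed by a job $v_i$ of size $1-\varepsilon_i-\varepsilon_{i+1}$, both arriving at time $t_i$. We begin with phase $0$.

Suppose that phases $0,\dots,i-1$ have been presented, where $1\le i<N$. Phase $i-2$, if it exists, departs at time $t_{i-1}+\eta$, and phase $i-1$ departs after $t_i$. The algorithm therefore makes the same decision on $u_i$ whether it arrives at $t_{i-1}+2\eta$ or at $t_i$.

\emph{Case 1: it would put $u_i$ on a server holding $u_{i-1}$ or $v_{i-1}$.} We present phase $i$. The job $v_i$ does not fit on that server, because $\varepsilon_{i-1}>\varepsilon_{i+1}$. So the algorithm has at least two active servers throughout $[t_i,t_i+1)$.

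\emph{Case 2: it would put $u_i$ on a server with no active job.} We present $u_i$ at time $t_{i-1}+2\eta$ and stop.

After phases $0,\dots,i-1$ have been presented, the algorithm has committed to a cost of at least $(2i-1)(1-\eta)$. Using one server for each phase costs $i$. If Case 2 occurs at this point, the algorithm pays $1$ more, whereas adding $u_i$ to the server of phase $i-1$ is feasible and costs $2\eta$. The ratio is then at least $2(1-\eta)/(1+2\eta)$. If Case 2 never occurs, the ratio is at least $(2-1/N)(1-\eta)$.

The argument does not depend on earlier events. We can thus repeat it after all jobs have left, which makes the costs arbitrarily large. Now let $N\to\infty$ and $\eta\to0$.
\end{proof}

\section{A Randomized Algorithm with Competitive Ratio Below $2$}\label{sec:alg}

In this section we define three online algorithms, \Restart, \Reuse and \Classes. The algorithm \Mix chooses one of them before the first job arrives, with probabilities $\frac{23}{131}$, $\frac{100}{131}$ and $\frac{8}{131}$ respectively, and runs it on the whole input.

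\begin{theorem}\label{thm:main}
For every input $\sigma$ in which all jobs have duration $1$,
\[ \E[\Mix(\sigma)]\le\Bigl(2-\frac1{131}\Bigr)\OPT(\sigma). \]
\end{theorem}

\Reuse gains when the optimum uses few servers, and \Classes gains when it uses many. \Restart pays for the failures of \Reuse. We bound each algorithm in turn and add the bounds in Section~\ref{sec:combine}.

\subsection{Upper Bound for \NF with Restarts}

\Restart draws $\theta$ uniformly from $[0,1)$. For each $t\in\theta+\mathbb Z$, it packs the jobs of $W_t$ on new servers by static \NF. We call such a set $W_t$ a \emph{slot}.

For any time $t$ with $W_t\ne\emptyset$, let $a(t)$ be the number of servers that static \NF uses on $W_t$ alone. Since $x(W_t)\le\OPT(t)$, Lemma~\ref{lem:basic}(i) shows that
\[ \delta(t):=2\OPT(t)-1-a(t) \]
is a nonnegative integer. Call $t$ \emph{tight} if $\delta(t)=0$ and \emph{loose} if $\delta(t)\ge1$. A time with $W_t=\emptyset$ is neither. Let $\Lambda$ be the set of loose times. It is a finite union of intervals, and it does not depend on any random choice.

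If the first and last arrival times in $W_t$ are $u$ and $v$, then by Lemma~\ref{lem:basic}(ii) the cost of static \NF on $W_t$ is at most
\begin{equation}\label{eq:slot}
a(t)+v-u=2\OPT(t)-\delta(t)-\bigl(u-(t-1)\bigr)-(t-v).
\end{equation}
The three subtracted terms are nonnegative.

\begin{lemma}\label{lem:restart}
$\E[\Restart]\le2\OPT-|\Lambda|$.
\end{lemma}
\begin{proof}
The expected cost is the integral over $t$ of the cost of static \NF on $W_t$. Apply~\eqref{eq:slot}.
\end{proof}

The next lemma is our means of finding loose times. It applies when the optimum has recently brought in servers whose capacity is at least the total size of the recent jobs.

\begin{lemma}\label{lem:loose}
Let $t<\tau<t+1$, $L=J(\tau-1,t)$ and $R=J(t,\tau)$. Suppose that $L\ne\emptyset$ and that, for some integer $r\ge1$,
\[ |S(R)\setminus S(L)|\ge r\qquad\text{and}\qquad x(R)\le r. \]
Then $\tau$ is loose.
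\end{lemma}
\begin{proof}
The set $W_\tau$ consists of $L$ followed by $R$, so $\OPT(\tau)\ge|S(L)|+r$. Run static \NF on $W_\tau$. By Lemma~\ref{lem:basic}(i), the jobs of $L$ open at most $2|S(L)|-1$ servers and the jobs of $R$ open at most $2r-1$. Hence $a(\tau)\le2\OPT(\tau)-2$.
\end{proof}

\subsection{Upper Bound for \NF with a Reused Server}

\Reuse draws $\theta$ uniformly from $[0,2)$. For each $t\in\theta+2\mathbb Z$, the \emph{block at $t$} consists of the first slot $W_t$ and the second slot $W_{t+1}$. Different blocks use different servers.

The first slot is packed by static \NF on servers $B_1,\dots,B_a$, where $a=a(t)$. Let $\ell$ be the last arrival time in the first slot and $f$ the first arrival time in the second. The block is \emph{linked} if
\[ \text{both slots are nonempty,}\qquad a\text{ is odd,}\qquad\text{and}\qquad f-\ell<\tfrac15. \]
This is known when the first job of the second slot arrives. If the block is not linked, the second slot is packed on new servers by static \NF. If it is linked, the second slot is packed in rounds $j=1,2,\dots$, until its jobs run out. Round $j$ has three steps.
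\begin{enumerate}
\item Assign arriving jobs to $B_1$ as long as each fits with the jobs \emph{currently active} on $B_1$. Let $y_j$ be the first job that does not fit.
\item Put $y_j$ on a new server $Y_j$. Assign arriving jobs to $Y_j$ as long as they fit. Let $z_j$ be the first job that does not fit, and put it on a new server $Z_j$.
\item If the jobs of the second slot that precede $z_j$ have total size at most $j$, begin round $j+1$. In this case round $j$ is called \emph{returning}. Otherwise, pack the rest of the slot by static \NF, with $Z_j$ as its current server.
\end{enumerate}
The algorithm is online and respects the capacities.

These rules define a packing of the block at $t$ for every real $t$. Let $C(t)$ be its cost, and define the \emph{saving}
\[ G(t)=2\OPT(t)+2\OPT(t+1)-C(t). \]
Then
\begin{equation}\label{eq:expect}
\E[\Reuse]=\frac12\int C(t)\,dt=2\OPT-\frac12\int G(t)\,dt.
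\end{equation}
We shall bound $G(t)$ in terms of two quantities. The first is
\[ \lambda(t)=|\Lambda\cap(t,t+1)|. \]
The second measures how long $B_1$ lasts in the first slot. If $a(t)\ge2$ and $B_2$ is opened at time $o$, put
\[ \beta(t)=\min\bigl\{\tfrac15,\ o-(t-1)\bigr\}. \]
Put $\beta(t)=\frac15$ if $a(t)=1$, and $\beta(t)=0$ if $W_t=\emptyset$.

For the next four lemmas, fix a linked block at $t$. Let $k=\OPT(t)$ and $k'=\OPT(t+1)$. Let $b$ be the last arrival time on $B_1$ in the first slot. Let $m$ be the number of new servers opened in the second slot, let $p$ be the number of returning rounds, and let
\[ D=\sum_{j=1}^p\bigl(s(z_j)-s(y_j)\bigr). \]
The intervals $[s(y_j),s(z_j))$ are disjoint and lie in $(t,t+1)$, so $D\le1$. During these intervals $B_1$ is waiting to be used again.

We first show that, except in one situation, the second slot opens fewer than the $2k'-1$ servers that \Restart might need. Call the block \emph{exceptional} if the jobs run out while step 2 of round $p+1$ is in progress (so $y_{p+1}$ exists and $z_{p+1}$ does not) and $k'=p+1$.

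\begin{lemma}\label{lem:count}
If the block is exceptional, then $m=2k'-1$. Otherwise $m\le2k'-2$.
\end{lemma}
\begin{proof}
For each $j\le p$, the jobs on $Y_j$ together with $z_j$ have size more than $1$. As the second slot is nonempty, $x(W_{t+1})>p$, and so $k'\ge p+1$.

\emph{Case 1: $y_{p+1}$ does not exist.} Then $m=2p\le2k'-2$.

\emph{Case 2: $y_{p+1}$ exists and $z_{p+1}$ does not.} Then $m=2p+1$. This equals $2k'-1$ if $k'=p+1$, and is at most $2k'-3$ otherwise.

\emph{Case 3: $z_{p+1}$ exists.} Round $p+1$ is not returning, so the jobs of the second slot preceding $z_{p+1}$ have size more than $p+1$. The remaining jobs, beginning with $z_{p+1}$, are packed by static \NF on some number $h\ge1$ of servers. Their size is more than $\lfloor h/2\rfloor$ by Lemma~\ref{lem:basic}(i). Hence $k'\ge p+2+\lfloor h/2\rfloor$, and $m=2p+1+h\le2k'-2$.
\end{proof}

The next lemma is the reason for reusing the first server of the slot.

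\begin{lemma}\label{lem:blocked}
Suppose that $y_j$ exists, and that the jobs of the second slot up to and including $y_j$ have total size at most $j$. Let $s=s(y_j)$. Then:
\begin{enumerate}
\item[(i)] $s<b+1$;
\item[(ii)] if $t$ is tight, then $|S(J(t,s))\setminus S(W_t)|\ge j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider the following $j$ sets of jobs. For each $i<j$, take the jobs on $Y_i$ together with $z_i$. As the last set, take $y_j$ together with the jobs active on $B_1$ when $y_j$ is presented. The sets are disjoint, each has size more than $1$, and all their jobs are active at time $s$. By the hypothesis, they cannot consist only of jobs of the second slot. So a job of the first slot is still active on $B_1$ at time $s$, which proves (i).

Every job on $B_2,\dots,B_a$ arrived in $[b,t]$, so by (i) it is active at time $s$. If $t$ is tight, then $a=2k-1$. The pairs $(B_2,B_3),\dots,(B_{2k-2},B_{2k-1})$ then give $k-1$ further disjoint sets of active jobs, each of size more than $1$. Therefore $x(W_s)>j+k-1$, and $|S(W_s)|\ge j+k$. Since $W_s\subseteq W_t\cup J(t,s)$ and $|S(W_t)|=k$, part (ii) follows.
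\end{proof}

The high load found in this proof may last only an instant. But part (ii) is a statement about where the optimum has placed certain jobs, and it remains true after the load has dropped. This is where we use that the optimum does not repack.

\begin{lemma}\label{lem:charge}
Suppose that $t$ is tight. Then:
\begin{enumerate}
\item[(i)] $D\le\lambda(t)+(t-\ell)$;
\item[(ii)] if the block is exceptional, then $\lambda(t)\ge\ell+1-f>\frac45$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $\tau\in(t,\ell+1)$, put $L=J(\tau-1,t)$ and $R=J(t,\tau)$. The set $L$ contains a job arriving at time $\ell$, and $S(L)\subseteq S(W_t)$.

(i) Let $j\le p$, and let $\tau\in[s(y_j),s(z_j))$ with $\tau<\ell+1$. All jobs of $R$ precede $z_j$, and round $j$ is returning, so $x(R)\le j$. Also $R\supseteq J(t,s(y_j))$. Hence Lemma~\ref{lem:blocked} applies and gives $|S(R)\setminus S(L)|\ge j$. By Lemma~\ref{lem:loose} with $r=j$, the time $\tau$ is loose. Thus the disjoint intervals that make up $D$ lie in $(\Lambda\cap(t,t+1))\cup[\ell+1,t+1)$.

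(ii) Here $x(W_{t+1})\le k'=p+1$, so Lemma~\ref{lem:blocked} applies with $j=k'$. It shows that all $k'$ servers of $S(W_{t+1})$ lie outside $S(W_t)$. For $\tau\in[f,\ell+1)$, the set $R$ is nonempty, $S(R)$ is disjoint from $S(L)$, and $x(R)\le|S(R)|$. By Lemma~\ref{lem:loose} with $r=|S(R)|$, every such $\tau$ is loose. Finally, $f-\ell<\frac15$ because the block is linked.
\end{proof}

We now pass from numbers of servers to rental times.

\begin{lemma}\label{lem:cost}
The saving of a linked block satisfies
\begin{align}
G(t)&\ge\delta(t)+\beta(t)+(t-\ell)-D &&\text{if the block is not exceptional,}\label{eq:normal}\\
G(t)&\ge\delta(t)-(\ell+1-f) &&\text{if the block is exceptional.}\label{eq:exc}
\end{align}
\end{lemma}
\begin{proof}
Let $q$ be the last arrival time on $B_1$ in the second slot, or $q=t$ if $B_1$ receives no job there. We divide the servers of the block into four groups.
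\begin{itemize}
\item The jobs on $B_1$ arrive in $(t-1,q]$, so $B_1$ costs at most $2+q-t$.
\item The servers $B_2,\dots,B_a$ cost at most $a-\beta(t)-(t-\ell)$. For $a\ge2$ this is Lemma~\ref{lem:basic}(ii), since their jobs arrive in $[t-1+\beta(t),\ell]$. For $a=1$ there are no such servers, and the bound is positive because $\beta(t)=\frac15$ and $t-\ell<\frac15$.
\item For $j\le p$, the server $Y_j$ costs at most $1+s(z_j)-s(y_j)$, and $Z_j$ holds only $z_j$. These servers cost at most $2p+D$ in total.
\item The other $m-2p$ new servers are filled one after another by jobs arriving in $[q,t+1]$. They cost at most $m-2p+t+1-q$.
\end{itemize}
Adding up,
\[ C(t)\le a+m+3+D-\beta(t)-(t-\ell). \]
We have $a=2k-1-\delta(t)$, and $m\le2k'-2$ if the block is not exceptional. This gives~\eqref{eq:normal}.

Now let the block be exceptional. As $x(W_{t+1})\le p+1$, Lemma~\ref{lem:blocked}(i) gives $s(y_{p+1})<b+1$. So all jobs of the second slot on $B_1$ arrive in $(b,b+1)$, and they increase its cost by at most $1$. By~\eqref{eq:slot}, the first slot alone costs at most $2k-\delta(t)-(t-\ell)$. The $2k'-1$ new servers are filled one after another by jobs arriving in $[f,t+1]$, so they cost at most $2k'+t-f$. The sum of these three bounds gives~\eqref{eq:exc}.
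\end{proof}

It remains to include the blocks that are not linked and to integrate.

\begin{lemma}\label{lem:saving}
$\displaystyle\int G(t)\,dt\ge\int\beta(t)\,dt-\frac9{20}|\Lambda|$.
\end{lemma}
\begin{proof}
Call $[v,v+1)$ a \emph{closing interval} if $v$ is an arrival time and no job arrives in $(v,v+1]$. Closing intervals are disjoint. Define $e(t)=t-v-\frac12$ on each of them and $e(t)=0$ elsewhere, so that $\int e(t)\,dt=0$. We claim that for every $t$,
\begin{equation}\label{eq:claim}
G(t)-e(t)\ge
\begin{cases}
1&\text{if $t$ is loose,}\\
\beta(t)-\frac54\lambda(t)&\text{otherwise.}
\end{cases}
\end{equation}

\emph{Case 1: $W_t=\emptyset$.} Then $t$ is not loose, $e(t)=\beta(t)=0$, and $G(t)\ge0$ by~\eqref{eq:slot}.

\emph{Case 2: $t$ lies in a closing interval $[v,v+1)$.} Then $\ell=v$ and the block is not linked. By~\eqref{eq:slot}, $G(t)\ge\delta(t)+t-v$. So $G(t)-e(t)\ge\delta(t)+\frac12$, which suffices because $\beta(t)\le\frac15$.

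In the remaining cases $e(t)=0$ and both slots are nonempty. Indeed, some job arrives in $(\ell,\ell+1]$, and it must belong to the second slot.

\emph{Case 3: the block is not linked.} Applying~\eqref{eq:slot} to both slots gives $G(t)\ge\delta(t)+f-\ell$. If $t$ is loose, this is at least $1$. If $t$ is tight, then $a(t)$ is odd, so $f-\ell\ge\frac15\ge\beta(t)$.

\emph{Case 4: the block is linked and $t$ is loose.} Since $a(t)$ is odd, $\delta(t)$ is even, and so $\delta(t)\ge2$. Both~\eqref{eq:normal} and~\eqref{eq:exc} then give $G(t)\ge1$.

\emph{Case 5: the block is linked and $t$ is tight.} If the block is not exceptional, then~\eqref{eq:normal} and Lemma~\ref{lem:charge}(i) give $G(t)\ge\beta(t)-\lambda(t)$. If it is exceptional, then~\eqref{eq:exc} and Lemma~\ref{lem:charge}(ii) give $G(t)\ge-\lambda(t)$ and $\frac14\lambda(t)>\frac15\ge\beta(t)$. Hence $G(t)\ge\beta(t)-\frac54\lambda(t)$.

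This proves~\eqref{eq:claim}. As $\beta(t)\le\frac15$, it follows that for every $t$,
\[ G(t)-e(t)\ge\beta(t)+\tfrac45\,\mathbf 1_\Lambda(t)-\tfrac54\lambda(t). \]
Integrate, using $\int\lambda(t)\,dt=|\Lambda|$ and $\frac54-\frac45=\frac9{20}$.
\end{proof}

\begin{lemma}\label{lem:beta}
$\displaystyle\int\beta(t)\,dt\ge\frac{\spn}5-\frac{\util}{50}$.
\end{lemma}
\begin{proof}
Let $0<u<\frac15$. If $W_t\ne\emptyset$ and $\beta(t)\le u$, then $B_2$ is opened by time $t-1+u$, so $x(J(t-1,t-1+u))>1$. Each job belongs to $J(t-1,t-1+u)$ for a set of times $t$ of measure $u$. Therefore
\[ \int x\bigl(J(t-1,t-1+u)\bigr)\,dt=u\cdot\util. \]
By Markov's inequality, $|\{t:\beta(t)>u\}|\ge\spn-u\cdot\util$. Integrating over $u\in(0,\frac15)$ proves the lemma.
\end{proof}

Equation~\eqref{eq:expect} and the last two lemmas give the bound with a negative span term.

\begin{corollary}\label{cor:reuse}
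$\displaystyle\E[\Reuse]\le2\OPT-\frac{\spn}{10}+\frac{\util}{100}+\frac9{40}|\Lambda|$.
\end{corollary}

\subsection{Upper Bound for Packing by Size Classes}\label{sec:classes}

Call a job \emph{small} if its size is at most $\frac13$, \emph{medium} if its size is in $(\frac13,\frac12]$, and \emph{large} otherwise. \Classes gives every large job its own server. For the other jobs it chooses one of two modes at the start, each with probability $\frac12$.
\begin{description}
\item[Mode 1.] The small and medium jobs are packed together by static \NF.
\item[Mode 2.] The small jobs are packed by static \NF. The medium jobs are numbered in order of arrival and placed on separate servers in pairs. The pairing is either $\{1,2\},\{3,4\},\dots$ or $\{1\},\{2,3\},\{4,5\},\dots$, chosen at the start by a fair coin.
\end{description}

\begin{lemma}\label{lem:classes}
$\displaystyle\E[\Classes]\le\frac74\OPT+\frac54\spn$.
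\end{lemma}
\begin{proof}
Suppose that static \NF packs a nonempty subsequence $A$ of the input on servers $F_1,\dots,F_h$. The jobs of $A$ active at time $t$ are consecutive in $A$. So every $F_i$ active at time $t$, except the one of least index, has $i\ge2$ and was opened in $(t-1,t]$. Integrating over $t$, these servers cost at most $\spn+h-1$.

If $y$ is the size of the first job on $F_{i+1}$, then $x(F_i)+y>1$, and so $x(F_i)+\max\{0,y-\frac13\}>\frac23$. Summing over $i<h$ gives
\[ h-1\le\frac32\sum_{i\in A}\Bigl(x_i+\max\bigl\{0,x_i-\tfrac13\bigr\}\Bigr). \]
Thus the cost of static \NF on $A$ is at most $\spn$, plus $\frac32x$ for each small job of size $x$, plus $3x-\frac12$ for each medium job of size $x$.

Next consider the medium jobs in Mode 2. If $j\ge1$ of them are active at time $t$, they have consecutive numbers, and each of the $j-1$ adjacent pairs shares a server with probability $\frac12$. They therefore occupy $(j+1)/2$ servers in expectation. Their expected cost is at most $\frac12\spn$, plus $\frac12$ for each medium job.

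Averaged over the two modes, a medium job of size $x$ is charged $\frac12(3x-\frac12)+\frac14=\frac32x$. Hence
\[ \E[\Classes]\le\sum_{i=1}^n w(x_i)+\frac54\spn,\qquad\text{where}\quad
w(x)=\begin{cases}\frac32x&\text{if }x\le\frac12,\\[2pt] 1&\text{if }x>\frac12.\end{cases} \]
A set of jobs of total size at most $1$ has weight at most $\frac32$ if it contains no large job, and at most $1+\frac34$ if it contains one. So $W_t$ has weight at most $\frac74\OPT(t)$. Integrating over $t$ gives $\sum_i w(x_i)\le\frac74\OPT$.
\end{proof}

\subsection{Combining the Three Bounds}\label{sec:combine}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:restart}, Corollary~\ref{cor:reuse} and Lemma~\ref{lem:classes},
\begin{align*}
131\cdot\E[\Mix]&\le23\bigl(2\OPT-|\Lambda|\bigr)
+100\Bigl(2\OPT-\frac{\spn}{10}+\frac{\util}{100}+\frac9{40}|\Lambda|\Bigr)
+8\Bigl(\frac74\OPT+\frac54\spn\Bigr)\\
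&=260\,\OPT+\util-\frac12|\Lambda|\\
&\le261\,\OPT.\qedhere
\end{align*}
\end{proof}

\begin{corollary}\label{cor:offline}
For jobs of equal duration, a deterministic offline algorithm finds an assignment of cost at most $(2-\frac1{131})\OPT$ in polynomial time.
\end{corollary}
\begin{proof}
The assignments of \Restart and \Reuse depend on $\theta$ only through the division of the jobs into slots and blocks. This division changes only when a slot boundary passes an arrival time, so there are $O(n)$ such assignments. \Classes has three. Compute them all and take the cheapest, whose cost is at most $\E[\Mix]$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For jobs of equal duration, \NF is optimal against an optimum that repacks, and it is optimal among deterministic clock-free algorithms. It is not optimal among randomized algorithms for \RSiC itself, where ratio $2-\frac1{131}$ can be achieved against an oblivious adversary.

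We have not settled whether a deterministic online algorithm that uses arrival times can beat $2$. Our analysis needs the random offset: an adversary who knew the slot boundaries could create brief peaks of load exactly there, at little cost to the optimum. The best randomized ratio is also open. \Reuse recycles only one server in each block, and recycling more of them is a natural way to look for a larger improvement.

\end{document}
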